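# Sharp Limits of the Delta-Method Standard Error for Repeated Data Splitting in a High Dimensional Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the standard error that Wang, He and Xu (2020) attach to R-Split, an estimator of a treatment effect that averages least squares refits over all splits of the data. Let $r$ be the fraction of the sample used for refitting. In a linear model with independent errors, and for any selection rule that keeps the active covariates, we show that the estimated variance is in expectation at least $(1-1/n)\psi(r)$ times the true variance, where

$$\psi(r)=\min_{k=1,2,\ldots}\frac{(kr-1)^2}{k(1-r)^2}.$$

This constant cannot be improved for any $r$. It equals one exactly when $r\ge 1/\sqrt2$, and it is zero for equal halves. The examples that prove sharpness use the Lasso, with a vanishing penalty above a fixed multiple of the noise level, in specially constructed Gaussian designs on which R-Split is asymptotically normal. In these examples the limiting coverage of a nominal 95% interval can approach 93.5% at $r=0.7$, 51% at $r=0.6$, and zero at $r=1/2$. We also show that, without asymptotic normality, no split ratio and no fixed critical value guarantee any positive level of coverage.

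**Keywords:** Data splitting; Efron–Stein inequality; Infinitesimal jackknife; Lasso; Post selection inference.

## 1 Introduction

A study with many potential confounders usually has to select among them before it estimates a treatment effect. The reported standard error should then account for the selection. We ask how far one such standard error can be trusted when the selected model changes with the sample.

Consider $n$ observations from

$$Y_i=\alpha D_i+X_i^{\mathrm T}\beta+\varepsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where $D_i$ is the treatment, $X_i\in\mathbb R^p$ contains the covariates, and $M_0=\operatorname{supp}(\beta)$ has $s_0$ elements. The dimension $p$ may exceed $n$. Wang, He and Xu (2020), hereafter WHX, remove the over-fitting bias of post-selection least squares by repeated data splitting, or R-Split. They select a model on one part of the sample, refit it on the remaining fraction $r$, and average over splits.

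WHX estimate the variance of this average by the nonparametric delta method of Efron (2014), also called the infinitesimal jackknife. They regard $r\in[0.6,0.7]$ as a favorable range and use $r=0.7$. Fei and Li (2021) use the same variance formula, up to a factor $n/(n-1)$, in generalized linear models, and their simulations favor $r=1/2$.

The theory in these papers, and in Vazquez and Nan (2023), imposes conditions under which the average is asymptotically linear. A single split needs much less, since its refit is unbiased as soon as the selected model contains $M_0$. It is natural to ask whether this screening property is also enough for R-Split and its standard error.

The first part of this paper gives a finite-sample guarantee. The expected value of the variance estimator is at least $(1-1/n)\psi(r)$ times the true variance, with no assumption on the stability of the selection rule. For $r\ge1/\sqrt2$ this is an analogue of the inequality of Efron and Stein (1981) for the jackknife.

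The second part shows that nothing better is true, even for the Lasso. We find the joint limit of R-Split and its standard error in a class of designs where the Lasso keeps the active covariates but selects others at random. The limit is governed by one function, and the design can be chosen to make that function approximate any square-integrable function of a normal score. This yields the sharpness of $\psi(r)$ for every $r$, and it describes all possible limit laws in the class up to closure.

Earlier analyses of the infinitesimal jackknife mainly concern bagging, where observations outside a subsample play no role. Wager and Athey (2018) prove consistency for random forests with subsamples of size $o(n)$. Peng, Mentch and Stefanski (2021) study the bias and find that it is downward for the bagged sample maximum.

The closest work is on cross-validation. Du, Liu, Li and Guo (2026) find the sharp factor by which its mean squared error can exceed the naive within-fold variance estimate. Their proof uses the fact that only interactions with exactly one index in the test fold contribute, which is also our starting point. They also show that a between-fold variance estimate can vanish when the folds have different targets, and that a variance bound need not give coverage. Luo, Cheng, Cremers and Meng (2026) prove a lower bound for variance estimators based on one table of fold scores. These results concern other variance estimators. To our knowledge, the constant $\psi(r)$, the threshold $1/\sqrt2$ and the Lasso constructions are new.

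Section 2 fixes notation and gives a motivating example. Section 3 states the lower bound, and Section 4 shows that the Lasso attains it. Section 5 compares split ratios, and Section 6 concludes. All proofs are in the Supplementary Materials at the end.

## 2 Underestimated variance after model selection

We first define the estimator and its standard error, and then explain what the standard error can miss.

### 2.1 Notations

Write $n=n_1+n_2$ with $n_1,n_2\ge1$, and let $r_n=n_2/n$. In asymptotic statements, $r_n\to r\in(0,1)$ and $\rho=\sqrt{1-r}$. Let $T$ be a uniformly random subset of $\{1,\ldots,n\}$ of size $n_2$, independent of the data, and put $v_j=1(j\in T)$. The symbol $\mathbb E_*$ denotes the average over $T$ with the data fixed.

A model $\widehat M_T$ is selected from the observations outside $T$. Let $\widehat\alpha_T$ be the coefficient of $D$ in the least squares regression of $Y$ on $(D,X_{\widehat M_T})$ using the observations in $T$. The R-Split estimator and its variance estimator are

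$$\widetilde\alpha=\mathbb E_*\widehat\alpha_T,\qquad \widehat\sigma_n^2=n\Big(\frac{n-1}{n_1}\Big)^2\sum_{j=1}^n\widehat S_j^{\,2},\qquad \widehat S_j=\mathbb E_*\{(v_j-r_n)\widehat\alpha_T\}.\tag{2.1}$$

This is formula (3.1) of WHX with infinitely many splits, as in their theory. It estimates $n\operatorname{Var}(\widetilde\alpha)$, and the associated interval is $\widetilde\alpha\pm z\widehat\sigma_n/\sqrt n$.

We write $\|\cdot\|$ for the Euclidean norm, $\rightsquigarrow$ for convergence in distribution, and $\phi,\Phi$ for the standard normal density and distribution function. The design is the collection $(D_i,X_i)_{i\le n}$.

### 2.2 Variation that the splits do not reveal

Take $r_n=1/2$. Suppose that $\widehat\alpha_T$ contains the product of a score averaged over $T$ and the same score averaged over its complement. Such a term arises when the score in the selection half decides which covariates enter the refit.

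The product is unchanged when the halves are exchanged, while $v_j-1/2$ changes sign. It therefore contributes nothing to any $\widehat S_j$. Its average over splits still varies from sample to sample, so it does contribute to the variance of $\widetilde\alpha$.

**Example 1** (The Lasso with three covariates)**.** *Let $D,X_1,X_2,G,\varepsilon$ be independent standard normal variables, and let*

$$X_3=(X_1+X_2)/2+0.7D+0.1G,\qquad Y=\alpha D+X_1+X_2+\varepsilon .$$

*Take $r=1/2$ and select by the Lasso as in Assumption 4 below. Then*

$$n\operatorname{Var}(\widetilde\alpha)\to1+49\Big(\frac13+\frac1{2\sqrt3\pi}\Big)\approx21.8,\qquad \mathbb E\widehat\sigma_n^2\to1+49\Big(\frac13-\frac1{3\sqrt3\pi}\Big)\approx14.3 .$$

Here the Lasso keeps both active covariates with probability tending to one, and it adds $X_3$ half of the time. About a third of the variance goes unreported. The calculation is in Section S.3.

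## 3 A lower bound for the variance estimator

Define

$$\psi_k(r)=\frac{(kr-1)^2}{k(1-r)^2},\qquad \psi(r)=\min_{k\ge1}\psi_k(r).$$

Since $(1-r)^2\{\psi_{k+1}(r)-\psi_k(r)\}=r^2-1/\{k(k+1)\}$, the minimum is attained at the smallest $k$ with $k(k+1)r^2\ge1$. Thus $\psi$ is continuous and vanishes exactly at $r=1/2,1/3,\ldots$. Because $\psi_1=1$, we have $\psi(r)=1$ if and only if $r\ge1/\sqrt2$.

**Assumption 1.** *Given the design, the errors are independent with mean zero and finite variances. For every $T$, the refit has full column rank almost surely, and $\mathbb E\widehat\alpha_T^2<\infty$.*

**Assumption 2.** *For every $T$, $M_0\subset\widehat M_T$ almost surely.*

Let $\mathbb E_i$ integrate out $\varepsilon_i$ given the design. For $S\subset\{1,\ldots,n\}$, put

$$\Pi_S=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i .$$

These are mutually orthogonal projections that sum to the identity (Hoeffding, 1948; Efron and Stein, 1981). Let $\omega_k=\sum_{|S|=k}\mathbb E(\Pi_S\widetilde\alpha)^2$ be the variance due to interactions among $k$ errors.

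**Theorem 1** (Finite-sample lower bound)**.** *Under Assumptions 1 and 2, $\widetilde\alpha$ is unbiased and*

$$\mathbb E\widehat\sigma_n^2\ \ge\ (n-1)\sum_{k=1}^n\psi_k(r_n)\,\omega_k\ \ge\ (n-1)\,\psi(r_n)\operatorname{Var}(\widetilde\alpha).\tag{3.1}$$

Assumption 1 allows fixed or random designs, heteroscedastic errors and any $p$. Assumption 2 rules out under-fitting and otherwise leaves the selection rule free. Rules with auxiliary randomization, such as cross-validation, are covered by first averaging $\widehat\alpha_T$ over that randomization.

The linear representation in Theorem 1 of WHX corresponds to $k=1$, which has weight one in (3.1). If $r_n>1/\sqrt2$, every higher order has weight greater than one. If $r_n<1/\sqrt2$, pairwise interactions have weight less than one.

For large samples, Assumption 2 can be relaxed to sure screening.

**Corollary 1** (Coverage under a normal limit)**.** *Suppose that Assumption 1 holds, $\mathbb P(M_0\subset\widehat M_T)\to1$, and the sequence $n(\widehat\alpha_T-\alpha)^2$ is uniformly integrable. Suppose also that, for constants $\tau>0$ and $\widehat\tau\ge0$,*

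$$\sqrt n(\widetilde\alpha-\alpha)\rightsquigarrow N(0,\tau^2),\qquad \widehat\sigma_n^2\to\widehat\tau^2\ \text{ in probability}.$$

*Then $\widehat\tau^2\ge\psi(r)\tau^2$, and the limiting coverage of $\widetilde\alpha\pm z\widehat\sigma_n/\sqrt n$ is at least $2\Phi\{z\sqrt{\psi(r)}\}-1$.*

Both results are proved in Section S.2.

## 4 Attaining the bound with the Lasso

Theorem 1 covers arbitrary selection rules, so one might expect a better constant for a standard rule. We first find the limit distribution under Lasso selection in a class of designs, and then construct the least favorable members of that class.

### 4.1 Theoretical investigation under unstable selection

**Assumption 3.** *The observations are independent copies of the following. The variables $D$, $\varepsilon$, $A\in\mathbb R^{s_0}$, $G\in\mathbb R^m$ and $X^\circ\in\mathbb R^{p-s_0-q}$ have independent standard normal coordinates, and*

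$$X=(A,N,X^\circ),\qquad N=\Gamma A+cD+\Theta^{\mathrm T}G\in\mathbb R^q,\qquad Y=\alpha D+\mathbf 1^{\mathrm T}A+\varepsilon .$$

*The arrays $\Gamma$, $c$ and $\Theta$ do not depend on $n$. The columns $\theta_1,\ldots,\theta_q$ of $\Theta$ are linearly independent, every row of $\Gamma$ sums to one, and every $N_j$ has unit variance.*

**Assumption 4.** *The model $\widehat M_T$ is the support of $b$ in a minimizer of*

$$\frac1{2n_1}\sum_{i\notin T}(Y_i-aD_i-X_i^{\mathrm T}b)^2+\lambda\|b\|_1,$$

*truncated to at most $n_2/2$ elements. The penalty may depend on the observations outside $T$. It satisfies $6\sqrt{\log(p\vee n)/n_1}\le\lambda\le\bar\lambda_n$ for a deterministic sequence $\bar\lambda_n\to0$.*

In Assumption 3 the signals are strong, the covariates are standardized, and the block $X^\circ$ allows $p$ to be much larger than $n$. The row-sum condition puts the inactive covariates $N$ on the boundary of the irrepresentable condition of Zhao and Yu (2006). This is why their selection stays random. The truncation in Assumption 4 ensures that the refit exists, as does the cap on model size in WHX.

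For $u\in\mathbb R^m$, define

$$x(u)=\mathop{\arg\min}_{x\in[0,\infty)^q}\|u-\Theta x\|,\qquad H(u)=-c^{\mathrm T}x(u).\tag{4.1}$$

The vector $x(u)$ describes the rescaled Lasso coefficients of $N$ when the score of $G$ in the selection sample is $u$, as in the local asymptotics of Knight and Fu (2000).

Let $Z\sim N(0,I_m)$. Any $f$ with $\mathbb Ef(Z)^2<\infty$ has an expansion $f=\sum_{k\ge0}f_k$, where $f_k$ is a combination of Hermite polynomials of total degree $k$. Define

$$\mathcal Af=\sum_{k\ge1}k\rho^{k-1}f_k,\qquad \mathcal Jf=\sum_{k\ge1}\frac{1-kr}{1-r}\,\rho^{k-1}\nabla f_k .$$

Different degrees are orthogonal, and $\mathbb E\|\nabla f_k\|^2=k\,\mathbb Ef_k^2$. Hence both operators are bounded on $L^2$, and

$$\mathbb E\|\mathcal Jf_k\|^2=\psi_k(r)\,\mathbb E(\mathcal Af_k)^2 .\tag{4.2}$$

**Theorem 2** (Joint limit of R-Split and its variance estimator)**.** *Under Assumptions 3 and 4, $\mathbb P(M_0\subset\widehat M_T)\to1$ and*

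$$\big(\sqrt n(\widetilde\alpha-\alpha),\ \widehat\sigma_n^2\big)\rightsquigarrow\big(Z_0+\mathcal AH(Z),\ 1+\|\mathcal JH(Z)\|^2\big),\tag{4.3}$$

*where $Z_0\sim N(0,1)$ is independent of $Z$. Moreover,*

$$n\operatorname{Var}(\widetilde\alpha)\to1+\mathbb E(\mathcal AH)^2,\qquad \mathbb E\widehat\sigma_n^2\to1+\mathbb E\|\mathcal JH\|^2 .$$

*The same conclusions hold if $\widehat M_T$ is replaced by $\widehat M_T\cup M_0$.*

The terms $Z_0$ and $1$ come from the oracle estimator. Selection enters the error through $\mathcal A$ and the standard error through $\mathcal J$. The proof is in Section S.3.

### 4.2 Least favorable designs

The function in (4.1) is piecewise linear and homogeneous of degree one. In high dimensions these restrictions have no effect on what it can approximate.

**Proposition 1** (Approximation by the Lasso)**.** *Let $\delta>0$, and let $f:\mathbb R\to\mathbb R$ satisfy $\mathbb Ef(Z_1)^2<\infty$. There is a design satisfying Assumption 3, with $s_0=2$, such that $\mathbb E\{H(Z)-f(Z_1)\}^2<\delta$.*

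By (4.2), the least favorable $f$ is a large multiple of a single Hermite polynomial. In the next two theorems we fix $r\in(0,1)$, a sequence $p\to\infty$, and a tuning rule satisfying Assumption 4.

**Theorem 3** (Sharpness for every split ratio)**.** *Let $\delta>0$.*

*(a) There is a design satisfying Assumption 3, with $s_0=2$, in which the rule $\widehat M_T\cup M_0$ satisfies Assumptions 1 and 2 for large $n$, and*

$$\lim_{n\to\infty}\frac{\mathbb E\widehat\sigma_n^2}{n\operatorname{Var}(\widetilde\alpha)}\le\psi(r)+\delta .$$

*(b) There is a sequence of designs in which the Lasso rule $\widehat M_T$ satisfies all conditions of Corollary 1, and*

$$\widehat\tau^2\le\{\psi(r)+\delta\}\,\tau^2 .$$

*These designs have the form in Assumption 3, except that $\Gamma$, $c$ and $\Theta$ depend on $n$, with $s_0$ and $q$ growing as slowly as desired. The eigenvalues of the covariance matrix of $(D,X)$ lie in $[1/C,C]$, where $C$ depends only on $r$ and $\delta$.*

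Part (a) shows that the constant in Theorem 1 is the best possible. Part (b) shows that $2\Phi\{z\sqrt{\psi(r)}\}-1$ is the exact worst-case coverage under the conditions of Corollary 1. In these examples the estimator has a centered normal limit and the variance estimator converges. The undercoverage is due entirely to its converging to the wrong value.

If normality is not required, the oracle term is the only constraint on the limit.

**Theorem 4** (Possible limit laws)**.** *Let $(a,b)$ be any pair of real random variables independent of $Z_0$. The limit laws in (4.3), over designs satisfying Assumption 3 with $s_0=2$, come arbitrarily close in the weak topology to the law of*

$$(Z_0+a,\ 1+b^2).$$

*In particular, for every $z<\infty$ and $\delta>0$, there is such a design with*

$$\limsup_{n\to\infty}\mathbb P\big(|\widetilde\alpha-\alpha|\le z\widehat\sigma_n/\sqrt n\big)\le\delta .$$

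For instance, take $a$ constant and $b=0$. With high probability R-Split then behaves like the oracle estimator shifted by $a/\sqrt n$, and it reports nearly the oracle standard error. The limit in (4.3) still has mean zero, because rare large errors cancel the shift. Sections S.4 and S.5 contain the proofs.

## 5 Comparison between split ratios

Table 1 evaluates the sharp constant and the worst-case coverage from Corollary 1 and Theorem 3.

**Table 1.** Worst-case performance of the nominal 95% interval under the conditions of Corollary 1.

| Refitting fraction $r$ | 0.4 | 0.5 | 0.6 | 2/3 | 0.7 | $\ge1/\sqrt2$ |
|---|---|---|---|---|---|---|
| Least favorable order $k$ | 3 | 2 | 2 | 2 | 2 | 1 |
| Variance ratio $\psi(r)$ | 1/27 | 0 | 1/8 | 1/2 | 8/9 | 1 |
| Limiting coverage | 0.294 | 0 | 0.512 | 0.834 | 0.935 | 0.950 |

The guarantee changes quickly over the range favored by WHX. At $r=0.6$ the variance can be understated by a factor approaching eight. Their choice $r=0.7$ falls just below the threshold, and moving to $r=0.71$ removes the underestimation in this class.

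For a smaller $r$, the least constant inflation that restores the guarantee is to divide $\widehat\sigma_n^2$ by $\psi(r)$. At $r=1/2,1/3,\ldots$ no constant inflation is enough.

## 6 Concluding remarks

We have determined what a screening assumption alone implies for the delta-method standard error of R-Split. It gives the bound (3.1) with a sharp constant. It gives no coverage guarantee without further conditions. Even under a normal limit and the other conditions of Corollary 1, nominal coverage is guaranteed exactly when $r\ge1/\sqrt2$.

These are worst-case results, and they do not contradict the theorems of WHX, which impose additional stability conditions. Our designs lie on the boundary of the irrepresentable condition, and the constant $C$ in Theorem 3 may be very large. The examples also require the penalty range in Assumption 4. We have not shown that the cross-validated adaptive Lasso used in the simulations of WHX attains the bound.

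## Supplementary Materials

Section S.1 gives two lemmas on averaging over splits. Section S.2 proves the results of Section 3. Section S.3 proves Theorem 2 and Example 1. Sections S.4 and S.5 contain the constructions.

### S.1 Two lemmas

For a function $f$ of the split, define the seminorm

$$\Delta(f)=\frac{n-1}{n_1}\Big(\sum_{j=1}^n\big[\mathbb E_*\{(v_j-r_n)f\}\big]^2\Big)^{1/2}.$$

Thus $\widehat\sigma_n=\Delta\{\sqrt n(\widehat\alpha_T-\alpha)\}$.

**Lemma S.1.** $\Delta(f)^2\le(n_2/n_1)\,\mathbb E_*f^2$.

*Proof.* The covariance matrix of $(v_1,\ldots,v_n)$ has largest eigenvalue $r_n(1-r_n)n/(n-1)$. For every unit vector $a$, the Cauchy–Schwarz inequality gives

$$\Big[\sum_ja_j\mathbb E_*\{(v_j-r_n)f\}\Big]^2\le r_n(1-r_n)\frac n{n-1}\mathbb E_*f^2 .$$

Maximize over $a$ and multiply by $(n-1)^2/n_1^2$. ∎

Let $\xi_1,\xi_2,\ldots$ be i.i.d. vectors of fixed dimension, with mean zero, identity covariance and finite fourth moments. Put

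$$U_T=n_1^{-1/2}\sum_{i\notin T}\xi_i,\qquad V_T=n_2^{-1/2}\sum_{i\in T}\xi_i .$$

Let $Z,W$ be independent standard normal vectors of the same dimension, and put $U=\rho Z+\sqrt r\,W$ and $V=\sqrt r\,Z-\rho W$.

**Lemma S.2.** *Let $F$ be Borel and almost everywhere continuous, with $|F(u,v)|\le C(1+\|u\|+\|v\|)$. If $\mathbb E\{f_n-F(U_T,V_T)\}^2\to0$, then*

$$\big(\mathbb E_*f_n,\ \Delta(f_n)\big)\rightsquigarrow\Big(\mathbb E\{F(U,V)\mid Z\},\ \frac{\sqrt r}{\rho}\big\|\mathbb E\{F(U,V)W\mid Z\}\big\|\Big),$$

*and the second moments converge.*

*Proof. Step 1: averages over splits.* Put

$$Z_n=n^{-1/2}\sum_i\xi_i,\qquad W_T=-\{nr_n(1-r_n)\}^{-1/2}\sum_i(v_i-r_n)\xi_i .$$

The pair $(U_T,V_T)$ is obtained from $(Z_n,W_T)$ by the rotation that defines $(U,V)$, with $r_n$ in place of $r$.

Following Hoeffding (1952), take a second independent split $T'$. Since $n^{-1}\sum_i(v_i-r_n)(v_i'-r_n)\to0$ in probability, the Lindeberg theorem applied given $(T,T')$ shows that $(Z_n,W_T,W_{T'})$ converges to three independent standard normal vectors.

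For bounded continuous $\varphi$, let $\bar\varphi(z)=\mathbb E\{\varphi(U,V)\mid Z=z\}$ and $\varphi_T=\varphi(U_T,V_T)$. Then

$$\mathbb E\{\mathbb E_*\varphi_T-\bar\varphi(Z_n)\}^2=\mathbb E\big[\{\varphi_T-\bar\varphi(Z_n)\}\{\varphi_{T'}-\bar\varphi(Z_n)\}\big]\to0 .\tag{S.1}$$

*Step 2: smooth functions.* Suppose that $F$ is smooth with compact support and $f_n=F_T=F(U_T,V_T)$. Given $j\in T$, exchange $j$ with a uniformly chosen $i\notin T$. The resulting set $T^{ji}$ is uniform among the splits that omit $j$. Hence, with the average also taken over $i$,

$$\mathbb E_*\{(v_j-r_n)F_T\}=r_n(1-r_n)\,\mathbb E_*(F_T-F_{T^{ji}}\mid j\in T).$$

Let $\mathcal D_n=r_n^{-1/2}\nabla_v-(1-r_n)^{-1/2}\nabla_u$. Taylor's theorem gives

$$F_T-F_{T^{ji}}=n^{-1/2}(\mathcal D_nF)_T^{\mathrm T}(\xi_j-\xi_i)+O(\|\xi_j-\xi_i\|^2/n).$$

The average of $\xi_i$ over $i\notin T$ is $U_T/\sqrt{n_1}$, and $(\mathcal D_nF)_T^{\mathrm T}U_T$ is bounded. Put $\mu_j=1+\|\xi_j\|^2+n^{-1}\sum_i\|\xi_i\|^2$. The same exchange shows that

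$$\mathbb E_*\{(\mathcal D_nF)_T\mid j\in T\}-\mathbb E_*(\mathcal D_nF)_T=O(\sqrt{\mu_j/n}).$$

Therefore, uniformly in $j$,

$$\mathbb E_*\{(v_j-r_n)F_T\}=r_n(1-r_n)\,n^{-1/2}\,\xi_j^{\mathrm T}\mathbb E_*(\mathcal D_nF)_T+O(\mu_j/n).$$

Now $\sum_j\mu_j^2/n^2=O_P(1/n)$ and $n^{-1}\sum_j\xi_j\xi_j^{\mathrm T}\to I$. It follows that $\Delta(F_T)=r\|\mathbb E_*(\mathcal DF)_T\|+o_P(1)$, where $\mathcal D$ is the limit of $\mathcal D_n$.

Gaussian integration by parts gives $\mathbb E(FW\mid Z)=-\rho\sqrt r\,\mathbb E(\mathcal DF\mid Z)$. Applying (S.1) to $F$ and $\mathcal DF$ proves the joint convergence in distribution. Both coordinates are bounded, by Lemma S.1, so the second moments converge too.

*Step 3: approximation.* For general $F$, choose a smooth compactly supported $F^\dagger$ with $\mathbb E(F-F^\dagger)^2(U,V)<\delta^2$. The central limit theorem, the continuous mapping theorem and uniform integrability give $\limsup_n\mathbb E(f_n-F^\dagger_T)^2<\delta^2$.

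By Lemma S.1, replacing $f_n$ with $F_T^\dagger$ changes the left-hand pair by $O(\delta)$ in $L^2$. Bessel's inequality, $\|\mathbb E(\varphi W\mid Z)\|^2\le\mathbb E(\varphi^2\mid Z)$, gives the same bound for the right-hand pair. Letting $\delta\to0$ proves convergence in the quadratic Wasserstein distance, which is the assertion. ∎

### S.2 Proofs of Theorem 1 and Corollary 1

Least squares is linear in the response, so

$$\widehat\alpha_T-\alpha=e_T+h_T,\qquad e_T=\sum_{i\in T}w_{T,i}\varepsilon_i,\qquad h_T=\sum_{i\in T}w_{T,i}X_i^{\mathrm T}\beta .$$

The weights depend only on the design and on the errors outside $T$. Given these variables, $h_T$ is constant and the summands of $e_T$ are independent and centered. Each term is therefore square integrable. Also, $h_T=0$ whenever $M_0\subset\widehat M_T$.

*Proof of Theorem 1.* Here $h_T=0$. The term $w_{T,i}\varepsilon_i$ is annihilated by $\mathbb E_i$, and by $I-\mathbb E_j$ for every $j\in T\setminus\{i\}$. Thus

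$$\Pi_Se_T=0\quad\text{unless }|S\cap T|=1 .\tag{S.2}$$

In particular, $\widetilde\alpha$ is unbiased given the design, and $\operatorname{Var}(\widetilde\alpha)=\sum_{k\ge1}\omega_k$.

Fix $S$ with $|S|=k\ge1$. By (S.2),

$$\sum_{j\in S}\Pi_S\widehat S_j=\mathbb E_*\{(|S\cap T|-kr_n)\Pi_Se_T\}=(1-kr_n)\,\Pi_S\widetilde\alpha .$$

Since $\sum_{j=1}^n\widehat S_j=0$, the left side equals $\sum_{j=1}^n\{1(j\in S)-k/n\}\Pi_S\widehat S_j$. The squares of these coefficients sum to $k(1-k/n)\le k(n-1)/n$. The Cauchy–Schwarz inequality yields

$$\sum_{j=1}^n\mathbb E(\Pi_S\widehat S_j)^2\ge\frac n{n-1}\,\frac{(1-kr_n)^2}{k}\,\mathbb E(\Pi_S\widetilde\alpha)^2 .$$

Sum over $S$ and multiply by $n(n-1)^2/n_1^2=(n-1)^2/\{n(1-r_n)^2\}$ to obtain (3.1). ∎

*Proof of Corollary 1.* Put $f_n=\sqrt n(\widehat\alpha_T-\alpha)$. Conditional Jensen's inequality and uniform integrability give

$$n\mathbb Eh_T^2\le\mathbb E\{f_n^2\,1(M_0\not\subset\widehat M_T)\}\to0 .$$

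The proof of Theorem 1 applies to $e_T$ without Assumption 2. By Lemma S.1 and the continuity of $\psi$,

$$\mathbb E\widehat\sigma_n^2\ge\psi(r)\,n\mathbb E(\widetilde\alpha-\alpha)^2-o(1).$$

Lemma S.1 also gives $\widehat\sigma_n^2\le(n_2/n_1)\mathbb E_*f_n^2$. Conditional expectations of a uniformly integrable sequence are uniformly integrable, so $\mathbb E\widehat\sigma_n^2\to\widehat\tau^2$. Fatou's lemma gives $\liminf_n n\mathbb E(\widetilde\alpha-\alpha)^2\ge\tau^2$. Hence $\widehat\tau^2\ge\psi(r)\tau^2$. By Slutsky's theorem, the coverage tends to $2\Phi(z\widehat\tau/\tau)-1$. ∎

### S.3 Proof of Theorem 2

The observations are i.i.d., so we may fix $T$ in Steps 1–3.

*Step 1: the Lasso solution.* We construct a candidate and check its optimality, as in Wainwright (2009). Bold letters denote data on the $n_1$ observations outside $T$. Put $\mathbf B=(\mathbf D,\mathbf A)$, $\mathbf K=(\mathbf B,\mathbf G,\boldsymbol\varepsilon)$ and $\delta_n=5\sqrt{\log(p\vee n)/n_1}$. Let $\mathcal E$ be the event that

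$$\|\mathbf K^{\mathrm T}\mathbf K/n_1-I\|_{\rm op}\le\delta_n,\qquad\max_{j,l}|(\mathbf K^{\mathrm T}\mathbf X^\circ)_{jl}|/n_1\le\delta_n .$$

The singular values of an $n_1\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Use this with $t=\sqrt{6\log n}$ for the first inequality. Given $\mathbf K$ satisfying that inequality, each entry of $\mathbf K^{\mathrm T}\mathbf X^\circ/n_1$ is centered normal with variance at most $2/n_1$. A union bound then gives $\mathbb P(\mathcal E^c)=O(n^{-3})$.

In the rest of this step, $n$ is large and all bounds are uniform on $\mathcal E$. Recall that $\delta_n\le5\lambda/6$ and $\lambda\le\bar\lambda_n\to0$. Let $Q$ be the projection orthogonal to the columns of $\mathbf B$, let $\iota=(0,1,\ldots,1)^{\mathrm T}$, and define

$$\bar{\boldsymbol\varepsilon}=Q\boldsymbol\varepsilon+n_1\lambda\mathbf B(\mathbf B^{\mathrm T}\mathbf B)^{-1}\iota,\qquad \bar U=\frac{\mathbf G^{\mathrm T}\bar{\boldsymbol\varepsilon}}{\sqrt{n_1}},\qquad\Omega=\frac{\mathbf G^{\mathrm T}Q\mathbf G}{n_1}.$$

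Then $\Omega=I+o(1)$ and $\bar{\boldsymbol\varepsilon}=\boldsymbol\varepsilon+\mathbf B\,O(\lambda)$, where $O(\lambda)$ denotes a vector of that order. With $U^G=\mathbf G^{\mathrm T}\boldsymbol\varepsilon/\sqrt{n_1}$, this gives

$$\bar U=U^G+n_1^{-1/2}\mathbf G^{\mathrm T}\mathbf B\,O(\lambda),\qquad\|\bar U\|\le\{1+o(1)\}\delta_n\sqrt{n_1}.\tag{S.3}$$

Let

$$\widehat x=\mathop{\arg\min}_{x\ge0}\|\Omega^{-1/2}\bar U-\Omega^{1/2}\Theta x\|,\qquad\zeta=\bar U-\Omega\Theta\widehat x .$$

Optimality gives $\theta_j^{\mathrm T}\zeta\le0$, with equality if $\widehat x_j>0$. Neither the projection of a vector on a convex cone nor its residual is longer than the vector. Hence $\|\Theta\widehat x\|$ and $\|\zeta\|$ are at most $\{1+o(1)\}\|\bar U\|$.

The candidate gives $X^\circ$ coefficient zero and gives $N$ the coefficient $b_N=\widehat x/\sqrt{n_1}=O(\lambda)$. It gives $(D,A)$ the coefficient

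$$(\alpha,\mathbf 1^{\mathrm T})^{\mathrm T}+(\mathbf B^{\mathrm T}\mathbf B)^{-1}\{\mathbf B^{\mathrm T}(\boldsymbol\varepsilon-\mathbf Nb_N)-n_1\lambda\iota\}=(\alpha,\mathbf 1^{\mathrm T})^{\mathrm T}+O(\lambda).$$

The coefficients of $A$ are therefore positive. The residual is

$$R=\bar{\boldsymbol\varepsilon}-Q\mathbf G\Theta b_N=\boldsymbol\varepsilon+(\mathbf B,\mathbf G)\,O(\lambda).$$

Using $\Gamma\mathbf 1=\mathbf 1$, we find

$$\mathbf B^{\mathrm T}R=n_1\lambda\iota,\qquad\mathbf N^{\mathrm T}R=n_1\lambda\mathbf 1+\sqrt{n_1}\,\Theta^{\mathrm T}\zeta,\qquad\|\mathbf X^{\circ\mathrm T}R\|_\infty\le\{1+o(1)\}n_1\delta_n<n_1\lambda .$$

Unit variance implies $\|\theta_j\|\le1$. By (S.3), the $j$th coordinate of $\mathbf N^{\mathrm T}R$ therefore lies in $(0,n_1\lambda]$, and it equals $n_1\lambda$ if $\widehat x_j>0$. These are the Lasso optimality conditions.

All minimizers have the same residual, so all have zero coefficients on $X^\circ$. Since $(\mathbf B,\mathbf N)$ has full column rank, the minimizer is unique. On $\mathcal E$, the selected model thus consists of $A$ and those $N_j$ with $\widehat x_j>0$.

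*Step 2: the refit.* For $J\subset\{1,\ldots,q\}$, let $\mathcal O_J$ be the open set of pairs $(u,\Omega)$, with $\Omega$ positive definite, such that

$$x_J:=(\Theta_J^{\mathrm T}\Omega\Theta_J)^{-1}\Theta_J^{\mathrm T}u>0,\qquad\theta_j^{\mathrm T}(u-\Omega\Theta_Jx_J)<0\quad(j\notin J).$$

If $(\bar U,\Omega)\in\mathcal O_J$, then $\widehat x$ has support $J$. If $(u,I)\in\mathcal O_J$, then $x(u)$ has support $J$ and

$$\nabla H(u)=w_J:=-\Theta_J(\Theta_J^{\mathrm T}\Theta_J)^{-1}c_J,\qquad w_\emptyset=0 .$$

The linear forms in these inequalities are nonzero because $\Theta$ has full column rank. So every $u$ outside finitely many hyperplanes has $(u,I)\in\mathcal O_J$ for some $J$.

By (S.3), $\bar U-U^G=O_P(\bar\lambda_n)$. Also, $\Omega\to I$ in probability and $U^G\rightsquigarrow N(0,I_m)$. By the portmanteau theorem, with probability tending to one, $(\bar U,\Omega)$ and $(U^G,I)$ belong to the same $\mathcal O_J$.

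The variable $D+w_J^{\mathrm T}G$ lies in the linear span of $(D,A,N_J)$. It has covariance one with $D$ and zero with $(A,N_J)$. It is therefore the influence weight for the coefficient of $D$ in the regression on $(D,A,N_J)$. Applying the usual least squares expansion to each of these finitely many models gives

$$\sqrt n(\widehat\alpha_T-\alpha)=\frac1{\sqrt{r\,n_2}}\sum_{i\in T}\{D_i+\nabla H(U^G)^{\mathrm T}G_i\}\varepsilon_i+o_P(1).\tag{S.4}$$

*Step 3: moments.* Condition on the selection sample and write $M=\widehat M_T$. Let $\alpha_M$ be the population coefficient of $D$ in the regression on $(D,X_M)$. Let $\kappa>0$ be a lower bound for the eigenvalues of the covariance matrix of $(D,X)$. By joint normality, $\widehat\alpha_T-\alpha_M$ has the law of

$$\Big\{\frac{\operatorname{Var}(Y\mid D,X_M)}{\operatorname{Var}(D\mid X_M)}\Big\}^{1/2}\frac{N(0,1)}{\chi_{n_2-|M|}},$$

with independent numerator and denominator. Here $\operatorname{Var}(D\mid X_M)\ge\kappa$.

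If $M\supset M_0$, then $\alpha_M=\alpha$ and $\operatorname{Var}(Y\mid D,X_M)=1$. Otherwise these two quantities are still bounded, and this case has probability $O(n^{-3})$. Since $\mathbb E\chi_\nu^{-4}=1/\{(\nu-2)(\nu-4)\}$,

$$\limsup_nn^2\,\mathbb E(\widehat\alpha_T-\alpha)^4\le\frac{12}{r^2\kappa^2}.\tag{S.5}$$

The leading term of (S.4) also has a bounded fourth moment, because $\nabla H$ is bounded. The remainder in (S.4) therefore tends to zero in $L^2$. Adding $M_0$ to the selected model changes nothing on $\mathcal E$ and preserves (S.5).

*Step 4: the limit.* Apply Lemma S.2 with $\xi_i=\varepsilon_i(D_i,G_i)$ and

$$F(u,v)=r^{-1/2}\nabla f(u)^{\mathrm T}v,\qquad f(u_0,u_1,\ldots,u_m)=u_0+H(u_1,\ldots,u_m).$$

It remains to show that

$$\mathbb E(F\mid Z)=\mathcal Af(Z),\qquad-\frac{\sqrt r}\rho\,\mathbb E(FW\mid Z)=\mathcal Jf(Z).\tag{S.6}$$

First replace $f$ by the Hermite generating function $e_t(u)=\exp(t^{\mathrm T}u-\|t\|^2/2)$. We have $e_t(U)=e_{\rho t}(Z)e_{\sqrt rt}(W)$, and the second factor shifts the mean of $W$ to $\sqrt r\,t$. Hence

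$$\mathbb E(F\mid Z)=t^{\mathrm T}(Z-\rho t)e_{\rho t}(Z)=\partial_\rho e_{\rho t}(Z),$$

$$-\frac{\sqrt r}\rho\mathbb E(FW\mid Z)=t\Big\{e_{\rho t}(Z)-\frac r\rho\,\partial_\rho e_{\rho t}(Z)\Big\}.$$

These equal $\mathcal Ae_t$ and $\mathcal Je_t$, because

$$e_{\rho t}=\sum_k\rho^k(e_t)_k,\qquad\nabla(e_t)_k=t\,(e_t)_{k-1},\qquad1-\frac{(k-1)r}{\rho^2}=\frac{1-kr}{1-r}.$$

Comparing coefficients in $t$ proves (S.6) for polynomials. Our $f$ is Lipschitz, since projection on a convex cone is Lipschitz and $\Theta$ has full column rank. Its Hermite expansion therefore converges in $L^2$ together with its gradient, and (S.6) extends to $f$.

Finally, the summand $u_0$ contributes $Z_0$ to $\mathcal Af$ and one to $\|\mathcal Jf\|^2$. The limit of $\sqrt n(\widetilde\alpha-\alpha)$ has mean zero, so convergence of second moments gives the stated limit of the variance. ∎

*Calculation for Example 1.* Here $H(u)=-7u_+$. For $f(u)=u_+$ and $r=1/2$, we have $F=(Z-W)1(W>-Z)$. By (S.6),

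$$\mathcal Af=Z\Phi(Z)-\phi(Z),\qquad\mathcal Jf=\Phi(Z)-2Z\phi(Z).$$

Put $\gamma=\int\phi^3=1/(2\sqrt3\pi)$. We have $\mathbb E\Phi(Z)^2=1/3$ and $\mathbb E\phi(Z)^2=\gamma$. Integration by parts gives

$$\mathbb E\{Z\phi(Z)\Phi(Z)\}=\gamma/2,\qquad\mathbb E\{Z^2\phi(Z)^2\}=\gamma/3,\qquad\mathbb E\{Z^2\Phi(Z)^2\}=1/3+\gamma .$$

Thus $\mathbb E(\mathcal Af)^2=1/3+\gamma$ and $\mathbb E(\mathcal Jf)^2=1/3-2\gamma/3$, which are the stated values.

### S.4 Proof of Proposition 1

By density, we may assume that $f$ is bounded and continuous. We first approximate $f$ by a function that a cone projection can produce. Let $y\sim N(0,I_d)$ and $z\sim N(0,I_L)$ be independent. Make the following choices in order, each with an arbitrarily small error in $L^2$.

1. Choose $d$ so large that $f(\sqrt d\,y_1/\|y\|)$ is close to $f(y_1)$.
2. Choose distinct unit vectors $\vartheta_1,\ldots,\vartheta_K$ forming a fine net of the sphere. Put $f^{(j)}=f(\sqrt d\,\vartheta_{j1})$, and let $j^*=\arg\max_j\vartheta_j^{\mathrm T}y$, which is almost surely unique. By uniform continuity on the sphere, $f^{(j^*)}$ is close to $f(\sqrt d\,y_1/\|y\|)$.
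3. Choose $L$ so large that

$$H^*=f^{(j^*)}\,\frac{\sqrt{2\pi}}L\sum_{l=1}^L(z_l)_+$$

is close to $f^{(j^*)}$. This is possible by the law of large numbers.

Now take $q=LK$, and write $u=(y,z,w)\in\mathbb R^d\times\mathbb R^L\times\mathbb R^q$. For $\eta>0$, define

$$\theta_{lj}=(\eta\vartheta_j,\ \mathbf e_l,\ \eta^2\mathbf e_{lj}),\qquad c_{lj}=-\sqrt{2\pi}\,f^{(j)}/L,$$

where $\mathbf e_l$ and $\mathbf e_{lj}$ are coordinate vectors. The last block makes the columns linearly independent. We claim that $H\to H^*$ in $L^2$ as $\eta\to0$.

Fix $u$ for which $j^*$ is unique. For $x\ge0$, write $\bar x_l=\sum_jx_{lj}$. The minimizer in (4.1) satisfies $\|\bar x\|\le\|\Theta x\|\le\|u\|$, so it stays bounded as $\eta\to0$. Uniformly over bounded $x$,

$$\|u-\Theta x\|^2=\|y\|^2+\|w\|^2+\|z-\bar x\|^2-2\eta\sum_{l,j}x_{lj}\vartheta_j^{\mathrm T}y+O(\eta^2).$$

Comparison with a fixed point whose row sums are $z_+$ shows that the minimizer has $\bar x\to z_+$. Next compare it with the point obtained by moving all its mass in each row to column $j^*$. This leaves $\bar x$ unchanged, so

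$$\sum_{l,j}x_{lj}(\vartheta_{j^*}-\vartheta_j)^{\mathrm T}y=O(\eta).$$

Every coefficient with $j\ne j^*$ is positive. Hence $x_{lj}\to(z_l)_+1(j=j^*)$, and $H(u)\to H^*(u)$. Since $|H(u)|\le\sqrt{2\pi}\,\|f\|_\infty\|u\|$, dominated convergence proves the claim.

Fix a small $\eta$. Multiplying $\Theta$ and $c$ by the same positive constant does not change $H$. We may therefore assume, after indexing the columns by $j=1,\ldots,q$, that $c_j^2+\|\theta_j\|^2\le1/2$. Take $s_0=2$, and let row $j$ of $\Gamma$ be

$$(1/2+g_j,\ 1/2-g_j),\qquad2g_j^2=1/2-c_j^2-\|\theta_j\|^2 .\tag{S.7}$$

The rows sum to one and each $N_j$ has unit variance, so Assumption 3 holds. ∎

### S.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $k$ attain the minimum defining $\psi(r)$. By (4.2), a sufficiently large multiple $f$ of the $k$th Hermite polynomial satisfies

$$1+\mathbb E(\mathcal Jf)^2<\{\psi(r)+\delta\}\{1+\mathbb E(\mathcal Af)^2\}.$$

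The operators are bounded on $L^2$. Proposition 1 therefore gives a design for which

$$\widehat\tau^2:=1+\mathbb E\|\mathcal JH\|^2\quad\text{and}\quad\tau^2:=1+\mathbb E(\mathcal AH)^2$$

satisfy $\widehat\tau^2<\{\psi(r)+\delta\}\tau^2$. Theorem 2 proves part (a). Assumption 1 holds for large $n$ by Step 3 of Section S.3.

For part (b), take $d$ independent copies of $(A,G)$, all sharing the same $D$. Build one block $N$ from each copy, with $c$ replaced by $c/\sqrt d$ and with $\Gamma$ adjusted by (S.7). For fixed $d$ this design satisfies Assumption 3.

The minimization in (4.1) separates over blocks, so the limit in Theorem 2 is

$$\Big(Z_0+\frac1{\sqrt d}\sum_{l=1}^d\mathcal AH(Z^{(l)}),\quad1+\frac1d\sum_{l=1}^d\|\mathcal JH(Z^{(l)})\|^2\Big),$$

with independent $Z^{(l)}$. Since $\mathbb E\mathcal AH=0$, this converges in law to $(N(0,\tau^2),\widehat\tau^2)$ as $d\to\infty$.

The eigenvalue bounds are uniform in $d$. Indeed, the stacked vector $(D,A,\Theta^{\mathrm T}G)$ has a block diagonal covariance matrix, with blocks $I$ and $\Theta^{\mathrm T}\Theta$. It is mapped to $(D,A,N)$ by

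$$\begin{pmatrix}I&0\\ \Lambda&I\end{pmatrix},\qquad\|\Lambda\|_{\rm op}\le\|c\|+\sqrt q,$$

where $c$ and $q$ refer to the original block. The inverse map has $-\Lambda$ in place of $\Lambda$. Consequently the bound in (S.5) is also uniform in $d$.

For each fixed $d$ and all sufficiently large $n$:

- the $d$ blocks fit among the $p$ covariates;
- the under-fitting probability is at most $1/d$;
- the fourth moment in (S.5) exceeds its bound by at most one;
- the law of the pair in (4.3) is within $1/d$ of its limit in the Prokhorov metric.

Let $d=d_n\to\infty$ slowly enough that these statements hold. The resulting sequence satisfies all conditions of Corollary 1, with the constants $\tau$ and $\widehat\tau$ above. ∎

*Proof of Theorem 4.* Every law on $\mathbb R^2$ is the law of $(a(Z_1),b(Z_1))$ for some Borel functions $a$ and $b$. Continuous functions are dense for convergence in probability, so we may assume that both are continuous. By Proposition 1 and the boundedness of the operators, it suffices to find polynomials $f$ for which $(\mathcal Af,\mathcal Jf)$ is arbitrarily close to $(a,b)$ in probability.

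For a polynomial $f$, put $g=\sum_{k\ge0}\rho^{k-1}f_k$. Every polynomial $g$ arises in this way. Hermite's equation $tg_k'-g_k''=kg_k$ gives

$$\mathcal Af(t)=tg'(t)-g''(t),\qquad\mathcal Jf(t)=g'(t)-\frac r{1-r}\{tg''(t)-g'''(t)\}.\tag{S.8}$$

We prescribe these derivatives outside a set of small measure, in the manner of Lusin-type theorems for gradients (Alberti, 1991).

Given $\epsilon>0$, choose a compact interval $I$ with Gaussian measure greater than $1-\epsilon$. Inside it, choose finitely many disjoint closed intervals, each of length at most $h$, whose total Gaussian measure is still greater than $1-\epsilon$. On the interval with midpoint $t_l$, let $g$ be the cubic with

$$g(t_l)=g'(t_l)=0,\qquad g''(t_l)=-a(t_l),\qquad g'''(t_l)=\frac{1-r}r\,b(t_l)-t_l\,a(t_l).$$

At $t_l$, the right sides of (S.8) equal $a(t_l)$ and $b(t_l)$. The prescribed derivatives are bounded independently of $h$. For small $h$, the right sides of (S.8) are therefore within $\epsilon$ of $a$ and $b$ throughout the chosen intervals.

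Extend $g$ across the gaps to a $C^3$ function on $I$, and approximate it by a polynomial in the $C^3(I)$ norm. The corresponding $f$ has both errors at most $2\epsilon$, with probability at least $1-\epsilon$. This proves the first assertion.

For the second, take $b=0$ and a constant $a$ so large that $\mathbb P(|Z_0+a|\le z)<\delta$. The set $\{(x,y):y\ge0,\ |x|\le z\sqrt y\}$ is closed. By the portmanteau theorem, some limit law in (4.3) gives it probability less than $\delta$. A second application of that theorem, now as $n\to\infty$, completes the proof. ∎
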